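# Noise Level Estimation from an Arbitrary Regression Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled lasso estimates the noise level efficiently when the sparsity, multiplied by the logarithm of the number of variables, is of smaller order than the square root of the sample size $n$. We show that the noise level can be estimated from any regression method, in any fixed design, under a much weaker condition than a risk bound of that order. The estimator is the equilibrium at which the residuals from two perturbed copies of the data are uncorrelated. Its error is controlled by the Frobenius norm of the mean squared error matrix of the method on perturbed data, whereas the prediction risk is the trace of this matrix. Under Gaussian errors it is efficient whenever the Frobenius norm is $o(n^{1/2})$ in units of the noise variance, which allows the risk to be nearly of order $n$. No smoothness, convexity or sparsity is assumed. A parallel bound, at a larger perturbation level, holds for identically distributed errors of unknown law. We give converse results, a rule for choosing among convex penalties, and an application to sparse regression in which efficient inference extends to nearly linear sparsity.

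## 1. Introduction

This paper asks how well the noise level of a regression model can be estimated once a method for estimating the mean is available. We observe $y=\mu+\varepsilon\in\mathbb R^n$, where $\mu$ is a fixed vector, such as $X\beta^*$, and the errors are independent with variance $\sigma^2$. The value of $\sigma$ sets penalty levels and enters tests and confidence intervals. In high dimensions it is usually estimated from the residuals of a regularized fit. Underfitting inflates these residuals, and overfitting deflates them.

Our starting point is Sun & Zhang (2012). They studied the scaled lasso, which is equivalent to the square-root lasso of Belloni et al. (2011), and took as their target the oracle estimator $\sigma^*=|\varepsilon|_2/n^{1/2}$. With $s$ nonzero coefficients among $p$, they obtained a relative error of order $s(\log p)/n$, the order of the prediction error per observation. Efficiency follows when $s\log p=o(n^{1/2})$. In their simulations, nearly unbiased methods did much better than the lasso, while selecting too many variables biased the estimate downwards. They left the theory of nearly unbiased scaled methods open.

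These observations suggest that the prediction risk is not the quantity that limits the estimation of $\sigma$. For linear smoothers this is classical, since the variance of the fit can be removed by a degrees of freedom adjustment (Buckley et al., 1988; Hall & Marron, 1990). For nonlinear methods, the results that we know depend on a particular estimator (Yu & Bien, 2019), on sure screening (Fan et al., 2012), or on a random design with known or estimable covariance (Bayati et al., 2013; Dicker, 2014; Verzelen & Gassiat, 2018).

In this paper we treat all methods at once. Let $M$ be the mean squared error matrix of a method when it is run on $y$ plus artificial noise of order $\sigma$. Under Gaussian errors, and provided that $\operatorname{tr}M=o(n\sigma^2)$, we construct an estimator with

$$
\hat\sigma^2-\sigma^{*2}=O_P\left\{\frac{\|M\|_F+\sigma(\operatorname{tr}M)^{1/2}}{n}\right\}.\tag{1}
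$$

The method is only evaluated, never differentiated, and it may be any measurable map. Since $\|M\|_F\le\operatorname{tr}M$, the bound extends the rate of Sun & Zhang (2012) to every method and model. The Frobenius norm can be smaller than the trace by a factor $n^{1/2}$. For Lipschitz methods, it can be replaced in (1) by the squared bias. We then remove the Gaussian assumption by solving for several cumulants at once, and show in what sense the two terms in (1) are necessary.

The construction draws on two known ideas. The first is to multiply residuals from independent fits, as in the double cross-fitting of Newey & Robins (2018). That requires independent sampling and prediction at unobserved design points. The second is to create independent copies of Gaussian data by adding and subtracting noise (Tian & Taylor, 2018; Rasines & Young, 2023; Oliveira et al., 2024; Leiner et al., 2025). That requires $\sigma$, and Neufeld et al. (2024) observed that a wrong value makes the copies correlated. We show that the resulting circularity has a stable solution. The closest estimator that we know is that of Tachella et al. (2025), whose population value exceeds $\sigma^2$ by an amount of the order of the Bayes risk per observation. Shen (2026) studies the problem when the law of the signal is known.

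We write $|v|_q$ for the $\ell_q$ norm, $|v|=|v|_2$, and $\|\cdot\|_F$ for the Frobenius norm. A prime denotes transposition, and $v_A$ is the restriction of $v$ to the indices in $A$. In asymptotic statements $n\to\infty$, and the parameters and the method may vary with $n$.

## 2. An iterative algorithm

A method is a measurable map $F:\mathbb R^n\to\mathbb R^n$ that returns fitted values. Its residual map is $u(x)=x-F(x)$. Fix a perturbation level $\tau>0$, let $z\sim N(0,I_n)$ be independent of $y$, and define

$$
e=F(y+\tau z)-\mu,\qquad b=E(e),\qquad M=E(ee').
$$

We assume that $M$ is finite.

If two independent replicates of the perturbed data were available, the inner product of their residuals would have mean $|b|^2$, whatever the variance of the fit. To imitate replicates, let $z_1,z_2$ be jointly normal and independent of $y$, with standard margins and $\operatorname{cov}(z_1,z_2)=-(t/\tau^2)I_n$. The covariance between $y+\tau z_1$ and $y+\tau z_2$ is then $(\sigma^2-t)I_n$. This suggests solving $H(t)=0$, where

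$$
H(t)=n^{-1}E\{u(y+\tau z_1)'u(y+\tau z_2)\mid y\},\qquad 0\le t\le\tau^2/2.\tag{2}
$$

With $\Pi$ the projection onto $[0,\tau^2/2]$, we use the iteration

$$
t\leftarrow\Pi\{t+H(t)\}.\tag{3}
$$

The function $H$ is continuous, and we define $\hat\sigma^2$ as the smallest fixed point of (3).

For a linear smoother $F(x)=Sx$, the zero of $H$ is the classical estimator $|y-Sy|^2/\|I_n-S\|_F^2$. For least squares it is the residual sum of squares divided by $n-p$. For a general method, (3) has the following properties.

**Proposition 1.** *Let $q^2=E(|e|^2\mid y)/(n\tau^2)$. The map $t\mapsto t+H(t)$ is Lipschitz on $[0,\tau^2/2]$ with constant $2q+q^2$. If $q\le1/5$, the fixed point is unique, and each step of (3) at least halves the distance to it. If, in addition, each evaluation of $H$ is replaced by an average over $N$ fresh pairs $(z_1,z_2)$, then the $j$th iterate satisfies*

$$
E(|t_j-\hat\sigma^2|\mid y)\le 2^{-j}\tau^2+\frac{2[E\{|u(y+\tau z)|^4\mid y\}]^{1/2}}{nN^{1/2}}.
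$$

Thus, when the residuals have the natural size $\tau n^{1/2}$, numerical accuracy $O(\tau^2/n)$ costs $O(n^2\log n)$ evaluations of $F$.

## 3. Theoretical results

### 3.1. Analysis under Gaussian errors

Our first theorem is an oracle inequality with no condition on the mean or the method.

**Theorem 1.** *Let $\varepsilon\sim N(0,\sigma^2I_n)$ and $\tau\ge2\sigma$. For every $\mu$ and $F$, there is an event $\Omega$ with $\mathrm{pr}(\Omega^c)\le25\operatorname{tr}M/(n\tau^2)+e^{-n/8}$ such that*

$$
E\{|\hat\sigma^2-\sigma^{*2}|\,1_\Omega\}\le\frac{2\|M\|_F+7\tau(\operatorname{tr}M)^{1/2}}{n}.\tag{4}
$$

If $e_1,e_2$ are independent copies of $e$, then $\|M\|_F^2=E(e_1'e_2)^2$. The first term in (4) therefore measures only the part of the error that recurs on replication. Overfitting that points in unrelated directions in the two copies contributes little.

The level $\tau$ can be chosen from the data. Let $\mathcal G$ be a deterministic finite set of integer powers of two. Let $F_\tau$ be the method as tuned for level $\tau\in\mathcal G$, with error matrix $M_\tau$. Put

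$$
\hat\tau=\min\{\tau\in\mathcal G:\ |y-F_\tau(y+\tau z)|^2\le n\tau^2/8\},\tag{5}
$$

with $\hat\tau=\max\mathcal G$ if the set is empty. Compute $\hat\sigma$ from $F_{\hat\tau}$ at level $\hat\tau$.

**Theorem 2.** *Let $\varepsilon\sim N(0,\sigma^2I_n)$. Suppose that $\log|\mathcal G|=o(n)$ and that $\mathcal G$ contains the two powers of two in $[2\sigma,8\sigma)$. The maxima below are over these two values.*

*(i) If $\max_\tau\operatorname{tr}M_\tau=o(n\sigma^2)$, then*

$$
\frac{\hat\sigma}{\sigma^*}-1=O_P\left[\max_\tau\frac{\|M_\tau\|_F+\sigma(\operatorname{tr}M_\tau)^{1/2}}{n\sigma^2}\right].
$$

*(ii) If $\max_\tau\|M_\tau\|_F=o(n^{1/2}\sigma^2)$, then $\hat\sigma/\sigma^*-1=o_P(n^{-1/2})$, and*

$$
n^{1/2}(\hat\sigma/\sigma-1)\to N(0,1/2)\quad\text{in distribution}.\tag{6}
$$

The limit in (6) is that of the maximum likelihood estimator when $\mu$ is known. Nothing is required of $F_\tau$ at the other grid points, and the grid can span a very wide range of scales.

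### 3.2. Errors of unknown distribution

For non-Gaussian errors, uncorrelated copies need not be independent. Their remaining dependence is determined by the higher cumulants of the error, which are unknown. We estimate these along with the variance, using $K$ copies for a fixed $K\ge2$.

Let $\theta=(\theta_2,\ldots,\theta_K)$ be a trial value for the cumulants of $\varepsilon_1/\tau$. Define coefficients $d_\alpha(\theta)$, for multi-indices $\alpha\in\{0,1,\ldots\}^K$, by the formal expansion

$$
\exp\left[-\sum_{k=2}^K\frac{\theta_k}{k!}\Big\{\Big(\sum_{l=1}^Ks_l\Big)^k-\sum_{l=1}^Ks_l^k\Big\}\right]=\sum_\alpha d_\alpha(\theta)s^\alpha.\tag{7}
$$

Write $\mathrm{He}_j$ for the monic Hermite polynomials and $\phi_K$ for the standard normal density on $\mathbb R^K$. Let $P_\theta$ be the signed measure with density $D_\theta\phi_K$, where

$$
D_\theta(\zeta)=\sum_{|\alpha|_1\le K}d_\alpha(\theta)\prod_{l=1}^K\mathrm{He}_{\alpha_l}(\zeta_l).
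$$

Its one-dimensional margins are standard normal. Give the $n$ vectors $(z_{1i},\ldots,z_{Ki})$ the product measure $P_\theta^{\otimes n}$, and set

$$
H_k(\theta)=\frac1{n\tau^k}\sum_{i=1}^n\int\prod_{l=1}^ku_i(y+\tau z_l)\,dP_\theta^{\otimes n},\qquad k=2,\ldots,K.\tag{8}
$$

With $H=(H_2,\ldots,H_K)$, iterate $\theta\leftarrow\Pi\{\theta+H(\theta)\}$ from zero, where $\Pi$ now projects onto the cube $|\theta|_\infty\le(\log n)^{-K}$. Put $\hat\sigma^2=\tau^2\hat\theta_2$ if the iteration converges to $\hat\theta$, and $\hat\sigma^2=0$ otherwise.

**Theorem 3.** *Fix $\eta>0$ and an integer $K>3+3/\eta$. Let the errors be independent and identically distributed, with mean zero, variance $\sigma^2$ and $E|\varepsilon_1/\sigma|^{2K}=O(1)$. Suppose that*

$$
\tau\ge n^\eta\sigma,\qquad \sup_x|u(x)|_\infty\le\tau\log n,\qquad(\log n)^{2K+2}\operatorname{tr}M=o(n\tau^2).
$$

*With probability tending to one, the iteration is a contraction with factor $1/2$. Moreover,*

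$$
\hat\sigma^2-\sigma^{*2}=O_P\left\{\frac{\|M\|_F+(\log n)^{K+1}\tau(\operatorname{tr}M)^{1/2}+\sigma^2}{n}\right\}.\tag{9}
$$

*In particular, if also $\tau=O(n^\eta\sigma)$ and $\|M\|_F=O(\tau^2n^{1/2-5\eta})$, then $\hat\sigma^2/\sigma^{*2}-1=o_P(n^{-1/2})$.*

The error law may be skewed or discrete, and $\eta$ may be as small as the available moments allow. The bound on $u$ is enforced by clipping the residuals, in which case $M$ refers to the clipped method.

On the cube, $D_\theta(\zeta)\ge0$ unless $|\zeta|$ exceeds a constant multiple of $\log n$. Replacing $P_\theta$ by its normalized positive part therefore changes (8) by less than any power of $1/n$, so that (8) can also be evaluated by simulation.

### 3.3. Lower bounds

The next theorem shows that neither term in (4) is an artefact of our construction. Its second part recovers a regression method from an estimator of the noise level.

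**Theorem 4.** *Let the errors be Gaussian.*

*(i) Fix $\mu_0\in\mathbb R^n$, $\sigma_0>0$ and $f>0$. For every estimator $\tilde\sigma^2$, there is a pair $(\mu,\sigma)$ with $|\mu-\mu_0|^2\le f$ and $0\le\sigma^2-\sigma_0^2\le f/(2n)$ at which*

$$
\mathrm{pr}\{|\tilde\sigma^2-\sigma^2|\ge f/(4n)\}\ge(1-e^{-n/8})/2.
$$

*(ii) Let $a>0$ and $x=y+az$. For a statistic $T$, suppose that $\Delta^2=E\{T(x)-|x-\mu|^2\}^2$ is finite, and define*

$$
F_T(y)=y-E\{zT(y+az)\mid y\}/(2a).
$$

*The matrix $M_T=E[\{F_T(y)-\mu\}\{F_T(y)-\mu\}']$ satisfies*

$$
2a(\operatorname{tr}M_T)^{1/2}\le\Delta.\tag{10}
$$

*Suppose also that $\nabla T$ is $2L$-Lipschitz, and that $T$ is conservative, meaning that $E\,T(x)\ge n(\sigma^2+a^2)$ for every mean vector in $\mathbb R^n$. Then*

$$
\|M_T\|_F\le\{L+(1+L)\sigma/(2a)\}\Delta.\tag{11}
$$

Part (i) gives local optimality for Lipschitz methods. Take $f$ to be the value of $\|M\|_F$ at $(\mu_0,\sigma_0)$, and suppose that $f\le n\sigma_0^2$. Within the neighbourhood in (i), $e$ changes by a vector of mean square $O(f)$, so $\|M\|_F=O(f)$ throughout. No estimator can improve there on the order $f/n$.

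In part (ii), $\Delta/n$ is the root mean squared distance between $T/n$ and the oracle variance estimator for $x$. Take $a=\sigma$. By (10), in every model this distance is at least of order $\sigma/n$ times the square root of the minimax prediction risk at level $\sigma$. In particular, efficiency in mean square requires a method with risk $o(n\sigma^2)$.

By (11), every smooth conservative estimator yields a method for which the whole numerator of (1) is $O(\Delta)$. Such estimators include the quadratic forms $x'Ax$ with $A$ nonnegative definite, $\operatorname{tr}A=n$ and bounded eigenvalues. Up to a constant change of noise level, the Frobenius condition of Theorem 2(ii) is thus necessary for any of them to be efficient in mean square.

## 4. Examples

### 4.1. Convex penalties

Let the errors be Gaussian and $F$ be $L$-Lipschitz. Least squares with any convex penalty or constraint has $L=1$, for every design. With $v=\sigma^2+\tau^2$, the Gaussian Poincaré inequality bounds the eigenvalues of $\operatorname{cov}(e)$ by $L^2v$. Hence

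$$
\|M\|_F\le|b|^2+L(v\operatorname{tr}M)^{1/2}.\tag{12}
$$

For bounded $L$ and $\tau\asymp\sigma$, efficiency needs only squared bias $o(n^{1/2}\sigma^2)$ and risk $o(n\sigma^2)$. It can therefore pay to use a much smaller penalty than one would for prediction.

Sun & Zhang (2012) noted the difficulty of choosing a penalty level that removes the bias of $\hat\sigma$. The sign of (2) provides a rule. Let $F_1,\ldots,F_J$ be $L$-Lipschitz methods, with biases $b_j$, error matrices $M_j$ and functions $H^{(j)}$ as in (2). Set

$$
\delta=C_0(1+L)^2\tau^2\{\log(nJ)/n\}^{1/2}.
$$

Let $\bar\sigma^2$ be the smallest multiple $t$ of $\tau^2/(2n)$ in $[0,\tau^2/2]$ for which $\min_jH^{(j)}(t)<-\delta$. Put $\bar\sigma^2=\tau^2/2$ if there is none.

**Theorem 5.** *Let $\varepsilon\sim N(0,\sigma^2I_n)$, $\tau\ge2\sigma$, $n\ge2$ and $\log(nJ)\le n$. For a sufficiently large absolute constant $C_0$, we have $\mathrm{pr}(\bar\sigma>\sigma)\ge1-1/n$ for every $\mu\in\mathbb R^n$. For any sequence of indices $j$ with $\operatorname{tr}M_j=o(n\tau^2)$,*

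$$
\bar\sigma^2-\sigma^2=O_P(\delta+|b_j|^2/n).
$$

Thus $\bar\sigma$ is an upper confidence bound that is valid without any model for the mean. Its excess adapts to the least biased consistent method in the collection.

### 4.2. Sparse linear regression

Let $\mu=X\beta^*$, where $X$ has $p\ge n$ columns of squared length $n$, and $\beta^*$ has support $S$ of size $s\ge1$. We assume a restricted eigenvalue condition of the type in Bickel et al. (2009):

$$
|Xh|^2\ge n\kappa^2|h|^2\quad\text{whenever }|h_{U^c}|_1\le2|h_U|_1\text{ for some }|U|\le2s.\tag{13}
$$

We use the multi-stage relaxation of the capped-$\ell_1$ penalty (Zhang, 2010). Fix $\gamma\ge2/\kappa^2$, and let $\lambda=8\tau\{(\log p)/n\}^{1/2}$ and $m=\lceil\log n\rceil$. For an input $x$, start from $A_0=\emptyset$ and compute, for $j=0,\ldots,m$,

$$
\hat\beta^{(j)}\in\arg\min_\beta\big\{|x-X\beta|^2/(2n)+\lambda|\beta_{A_j^c}|_1\big\},\qquad A_{j+1}=\{l:|\hat\beta^{(j)}_l|>\gamma\lambda\}.
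$$

Let $u(x)$ be $x-X\hat\beta^{(m)}$ with each coordinate clipped to $[-\tau\log n,\tau\log n]$, and put $F_\tau(x)=x-u(x)$. The number of weak coefficients is

$$
s_w(\tau)=\#\{l:0<|\beta^*_l|\le3\gamma\lambda\}.
$$

**Theorem 6.** *Assume (13), with $\kappa$ and $\gamma$ fixed. Let the errors be independent and identically distributed, with $E\exp(t\varepsilon_1)\le\exp(\tau^2t^2/2)$ for all $t$. Then*

$$
\|M_\tau\|_F=O[\tau^2\{s^{1/2}+s_w(\tau)\log p\}],\qquad\operatorname{tr}M_\tau=O[\tau^2\{s+s_w(\tau)\log p\}].\tag{14}
$$

*Consequently, for Gaussian errors and a grid as in Theorem 2, if $s_w=s_w(8\sigma)$ satisfies $s+s_w\log p=o(n)$, then*

$$
\hat\sigma/\sigma^*-1=O_P\{(s^{1/2}+s_w\log p)/n\}.\tag{15}
$$

*The limit (6) holds if $s=o(n)$ and $s_w\log p=o(n^{1/2})$.*

The scaled lasso bound has $s\log p$ in place of $s^{1/2}+s_w\log p$. To see the gain, suppose that the nonzero $\beta_l^*/\sigma$ are drawn, independently of the errors, from distributions with uniformly bounded densities. Then $E(s_w)=O[s\{(\log p)/n\}^{1/2}]$. Under (13), the limit (6) therefore holds for

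$$
s=o\{n/(\log p)^{3/2}\},\qquad\text{in place of}\qquad s=o(n^{1/2}/\log p).
$$

No minimum signal condition is imposed. For sub-Gaussian errors of unknown law and $\tau\asymp n^\eta\sigma$, Theorem 3 and (14) give equivalence to the oracle when $s\le n^{1-10\eta}$ and $s_w(\tau)\log p\le n^{1/2-5\eta}$.

The analysis behind (14) follows Zhang (2010) and Fan et al. (2014); see also Feng & Zhang (2019). This one method could also be studied directly. The point of the example is that its estimation error is the only input needed.

## 5. Discussion

The common distribution of the errors is essential for the Frobenius bound. Suppose that $\mu$ is supported on the first $d$ coordinates and that $F$ projects onto them, so that $\|M\|_F$ is of order $\tau^2d^{1/2}$. If the error variances may differ, a $N(0,\sigma^2)$ prior on these means cannot be distinguished from a doubling of their error variances. The average variance is then uncertain by $d\sigma^2/n$, which is the order of the trace bound.

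Several questions remain open. The converse (11) is proved only for smooth conservative estimators, and we do not know whether smoothness can be dropped. We also do not know whether the factor $n^\eta$ in Theorem 3 can be made logarithmic for light-tailed errors. All our upper bounds concern the performance of the method on perturbed data, so a method that breaks down under additional noise is not covered. Finally, the number of refits in Proposition 1 is a worst-case guarantee, and we have not studied the algorithm numerically.

## Appendix

We prove Proposition 1 and then Theorems 1–6 in order. We use Mehler's formula: if $z_1,z_2$ are standard normal vectors with cross-covariance $\rho I_n$, then

$$
E\{g(z_1)'g(z_2)\}=\sum_{k\ge0}\rho^kV_k,
$$

where $V_k$ is the squared $L_2$ norm of the Hermite component of $g$ of degree $k$. We also use the Chernoff bounds $\mathrm{pr}(\chi_n^2>2n)\le e^{-n/8}$ and $\mathrm{pr}(\chi^2_n\le5n/8)\le e^{-n/25}$.

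**Proof of Proposition 1.** Condition on $y$ and regard $e$ as a function of $z$, with Hermite weights $V_k$. Then $\sum_kV_k=n\tau^2q^2$. Since $u(y+\tau z)=\varepsilon+\tau z-e$ and $E(z_1\mid z_2)=-(t/\tau^2)z_2$,

$$
n\{t+H(t)\}=|\varepsilon|^2-2\varepsilon'E(e\mid y)+\frac{2t}{\tau}E(z'e\mid y)+\sum_{k\ge0}\Big(-\frac t{\tau^2}\Big)^kV_k.
$$

We have $|E(z'e\mid y)|\le n\tau q$, and $k(t/\tau^2)^{k-1}\le k2^{1-k}\le1$ for $k\ge1$. The derivative of $t+H(t)$ is therefore at most $2q+q^2$ in absolute value. This is below $1/2$ when $q\le1/5$, and $\Pi$ is nonexpansive.

By the Cauchy–Schwarz inequality, a simulated evaluation of $H$ has mean absolute error at most $[E\{|u(y+\tau z)|^4\mid y\}]^{1/2}/(nN^{1/2})$. Summing these errors with geometric weights gives the last claim. ∎

**Proof of Theorem 1.** Write $\Psi(t)=t+H(t)$. At $t=\sigma^2$, the vectors $w_l=\varepsilon+\tau z_l$ $(l=1,2)$ are jointly normal and uncorrelated. They are therefore independent $N(0,vI_n)$, with $v=\sigma^2+\tau^2\le5\tau^2/4$.

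Put $e_l=F(\mu+w_l)-\mu$. Since $E(w_1'w_2\mid y)=|\varepsilon|^2-n\sigma^2$,

$$
n\{\Psi(\sigma^2)-\sigma^{*2}\}=E(e_1'e_2-w_1'e_2-w_2'e_1\mid y).
$$

Independence gives

$$
E(e_1'e_2)^2=\|M\|_F^2,\qquad E(w_1'e_2)^2=E(w_2'e_1)^2=v\operatorname{tr}M.\tag{A1}
$$

Hence

$$
E|\Psi(\sigma^2)-\sigma^{*2}|\le\{\|M\|_F+2(v\operatorname{tr}M)^{1/2}\}/n.\tag{A2}
$$

Let $\Omega=\{q\le1/5,\ \sigma^{*2}\le\tau^2/2\}$. The bound on $\mathrm{pr}(\Omega^c)$ follows from $E(q^2)=\operatorname{tr}M/(n\tau^2)$, Markov's inequality and the chi-squared bound.

On $\Omega$, the map $\Psi$ has Lipschitz constant $\ell=2.2q\le1/2$, and $\Pi(\sigma^{*2})=\sigma^{*2}$. Thus

$$
|\hat\sigma^2-\sigma^{*2}|\le|\Psi(\hat\sigma^2)-\sigma^{*2}|\le|\Psi(\sigma^2)-\sigma^{*2}|+\ell|\hat\sigma^2-\sigma^{*2}|+\ell|\sigma^{*2}-\sigma^2|.
$$

It follows that

$$
|\hat\sigma^2-\sigma^{*2}|\le2|\Psi(\sigma^2)-\sigma^{*2}|+4.4\,q\,|\sigma^{*2}-\sigma^2|.
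$$

Since $E(\sigma^{*2}-\sigma^2)^2=2\sigma^4/n$ and $\sigma^2\le\tau^2/4$, the last term has mean at most $2\tau(\operatorname{tr}M)^{1/2}/n$. Together with (A2) and $4v^{1/2}\le5\tau$, this proves (4). ∎

**Proof of Theorem 2.** Given $y+\tau z$, the vector $y$ is normal with covariance $\sigma^2\tau^2(\sigma^2+\tau^2)^{-1}I_n$. For any $F_\tau$, the variable $|y-F_\tau(y+\tau z)|^2$ is therefore stochastically at least $\sigma^2\tau^2(\sigma^2+\tau^2)^{-1}\chi_n^2$. When $\tau<2\sigma$ this multiplier exceeds $\tau^2/5$. Such a $\tau$ satisfies the inequality in (5) with probability at most $e^{-n/25}$, and $|\mathcal G|e^{-n/25}\to0$.

For the grid point in $[4\sigma,8\sigma)$,

$$
\frac{|y-F_\tau(y+\tau z)|}{n^{1/2}\tau}\le\frac{|\varepsilon|+|e|}{n^{1/2}\tau}\le\frac14+o_P(1),
$$

and $1/4<8^{-1/2}$. Hence $\hat\tau\in[2\sigma,8\sigma)$ with probability tending to one. Applying Theorem 1 at both grid points in this interval proves (i).

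Part (ii) follows from (i), the inequality $\operatorname{tr}M_\tau\le n^{1/2}\|M_\tau\|_F$, and the central limit theorem for $\sigma^{*2}$. ∎

The proof of Theorem 3 needs a bound that does not deteriorate with the dimension. It uses induction on coordinates, as in proofs of hypercontractivity (Beckner, 1975). Let $\|\cdot\|$ be the $L_2$ norm under $N(0,I_n)$.

**Lemma 1.** *There is $a_K>0$ such that, for all $n$, all complex $\theta$ with $|\theta|_\infty\le a_K$, and all square integrable $f_1,\ldots,f_K$,*

$$
\Big|\int\prod_{l=1}^Kf_l(z_l)\,dP_\theta^{\otimes n}\Big|\le\prod_{l=1}^K\|f_l\|.
$$

**Proof.** Put $c_\alpha=d_\alpha(\theta)(\alpha!)^{1/2}$ for $|\alpha|_1\le K$, and $c_\alpha=0$ otherwise. The exponent in (7) vanishes when at most one $s_l$ is nonzero. Thus $c_0=1$, and $c_\alpha=0$ if $\alpha$ has exactly one nonzero entry. Choose $a_K$ so that $\sum_{\alpha\ne0}|c_\alpha|\le1/2$ whenever $|\theta|_\infty\le a_K$.

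Consider nonnegative sequences $(r_{lj})_{j\ge0}$, for $l=1,\ldots,K$, each of unit $\ell_2$ norm. Let $\omega^2=\max_l(1-r_{l0}^2)$. Then $\prod_lr_{l0}\le1-\omega^2/2$. If $\alpha$ has at least two nonzero entries, then $\prod_lr_{l\alpha_l}\le\omega^2$. Therefore

$$
\sum_\alpha|c_\alpha|\prod_lr_{l\alpha_l}\le1.\tag{A3}
$$

Now use induction on $n$, the case $n=0$ being trivial. Expand $f_l$ in the orthonormal Hermite basis of its last coordinate, with coefficient functions $f_{lj}$. The integral equals

$$
\sum_\alpha c_\alpha\int\prod_lf_{l\alpha_l}\,dP_\theta^{\otimes(n-1)}.
$$

By the induction hypothesis, its modulus is at most $\sum_\alpha|c_\alpha|\prod_l\|f_{l\alpha_l}\|$. Since $\sum_j\|f_{lj}\|^2=\|f_l\|^2$, (A3) completes the proof. ∎

**Proof of Theorem 3.** Rescale so that $\tau=1$ and $\sigma\le n^{-\eta}$, and put $B=\log n$. Let $\theta^*$ be the vector of cumulants of $\varepsilon_1$ of orders $2,\ldots,K$. Moments and cumulants of order $j\le2K$ are $O(\sigma^j)$, so $\theta^*$ lies in the cube for large $n$. Let $q$ be as in Proposition 1, so that $q=O_P\{(\operatorname{tr}M/n)^{1/2}\}$.

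*Step 1: decomposition.* Write $H_k=G_k+R_k$, where $G_k$ is (8) with $u_i(y+z_l)$ replaced by $\varepsilon_i+z_{li}$. The moment generating function of $P_\theta$ is $e^{|s|^2/2}\sum_{|\alpha|_1\le K}d_\alpha s^\alpha$. Extracting the coefficient of $s_1\cdots s_k$ gives

$$
G_k(\theta)=\frac1n\sum_{i=1}^n\frac{d^k}{dt^k}\exp\Big(\varepsilon_it-\sum_{j=2}^K\frac{\theta_jt^j}{j!}\Big)\Big|_{t=0}.
$$

In particular, $G_2(\theta)=\sigma^{*2}-\theta_2$. At $\theta=\theta^*$ the summands have mean zero and bounded variance, so $G_k(\theta^*)=O_P(n^{-1/2})$.

Every monomial of $\theta_k+G_k(\theta)$ either has degree at least two in $\theta$ or contains a sample moment of the errors of positive order. The cube shrinks to the origin, and these sample moments are $o_P(1)$. The gradient of $\theta_k+G_k(\theta)$ is therefore uniformly $o_P(1)$ on the cube.

*Step 2: contraction.* We have $u_i(y+z)=\varepsilon_i+z_i-e_i(z)$. As functions of $z$ given $y$,

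$$
\|u_i\|\le B,\qquad\|\varepsilon_i+z_i\|^2=1+\varepsilon_i^2,\qquad\sum_i\|e_i\|^2=nq^2.
$$

Telescope the difference of products in $R_k$ into $k$ terms, each with one factor $e_i$. Lemma 1 and the Cauchy–Schwarz inequality give, uniformly over complex $\theta$ with $|\theta|_\infty\le a_K$,

$$
|R_k(\theta)|\le kq\Big\{\frac1n\sum_i(B^2+1+\varepsilon_i^2)^{k-1}\Big\}^{1/2}=O_P(B^{k-1}q).
$$

Since $R_k$ is a polynomial in $\theta$, Cauchy's estimate shows that its Lipschitz constant on the cube is also $O_P(B^{k-1}q)$. This is $o_P(1)$ by assumption.

With probability tending to one, $\theta+H(\theta)$ is thus a contraction with factor $1/2$ in the maximum norm, and $\sigma^{*2}\le(\log n)^{-K}$. On that event, coordinatewise nonexpansiveness of $\Pi$ gives

$$
|\hat\theta-\theta^*|_\infty\le2|H(\theta^*)|_\infty,\qquad|\hat\theta_2-\sigma^{*2}|\le|R_2(\hat\theta)|.\tag{A4}
$$

*Step 3: near independence at $\theta^*$.* Define the polynomials

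$$
d(s)=\sum_{|\alpha|_1\le K}d_\alpha(\theta^*)s^\alpha,\qquad\psi(t)=\sum_{j=0}^KE(\varepsilon_1^j)t^j/j!.
$$

The density of $P_{\theta^*}$ is $d(-\nabla)\phi_K$. Let $\pi(w)=E\{(D_{\theta^*}\phi_K)(w-\varepsilon_1\mathbf 1)\}$, where $\mathbf 1$ is the vector of $K$ ones. Let $\pi_0$ be the joint density of $K$ independent copies of $\varepsilon_1+N(0,1)$. Taylor's formula with integral remainder gives, with errors measured in $L_1(\mathbb R^K)$,

$$
\pi=\Big[\psi\Big(\sum_ls_l\Big)d(s)\Big]_{s=-\nabla}\phi_K+O(\sigma^{K+1}),\qquad\pi_0=\Big[\prod_l\psi(s_l)\Big]_{s=-\nabla}\phi_K+O(\sigma^{K+1}).
$$

In each bracketed polynomial, the coefficient of $s^\alpha$ is $O(\sigma^{|\alpha|_1})$. By (7) and the definition of cumulants, the two polynomials agree up to degree $K$. Hence $\int|\pi-\pi_0|=O(\sigma^{K+1})$.

The negative part of $D_{\theta^*}$ is at most $|D_{\theta^*}-1|^{K+1}$, whose Gaussian integral is $O(\sigma^{2K+2})$. Define $\bar\pi$ in the same way as $\pi$, with $|D_{\theta^*}|$ in place of $D_{\theta^*}$. Then $\int|\bar\pi-\pi_0|=O(\sigma^{K+1})$. Since $n\sigma^{K+1}\to0$,

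$$
\int|\bar\pi^{\otimes n}-\pi_0^{\otimes n}|\le\{1+O(\sigma^{K+1})\}^n-1=O(n\sigma^{K+1}).\tag{A5}
$$

*Step 4: the remainder at $\theta^*$.* For $w_1,\ldots,w_K\in\mathbb R^n$, put

$$
g_k=\frac1n\sum_i\Big\{\prod_{l\le k}u_i(\mu+w_l)-\prod_{l\le k}w_{li}\Big\}.
$$

Then $E|R_k(\theta^*)|\le\int|g_k|\,\bar\pi^{\otimes n}$. The bound on $u$ and the moment assumption give $\int g_k^2(\bar\pi^{\otimes n}+\pi_0^{\otimes n})=O(B^{2K})$. Let $E_0$ denote expectation under $\pi_0^{\otimes n}$. By (A5) and the Cauchy–Schwarz inequality,

$$
E|R_k(\theta^*)|\le E_0|g_k|+O\{B^K(n\sigma^{K+1})^{1/2}\}=E_0|g_k|+o(\sigma^2/n),\tag{A6}
$$

where the last step uses $\eta(K-3)>3$.

Under $E_0$, the $w_l$ are independent copies of $w=\varepsilon+z$. They have mean zero and covariance $vI_n$, with $v\le2$. The identities (A1) do not require normality, so

$$
E_0|g_2|\le\{\|M\|_F+2(v\operatorname{tr}M)^{1/2}\}/n.\tag{A7}
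$$

For general $k$, let $W=E\{(w-e)(w-e)'\}$, whose entries are bounded by $B^2$. Bessel's inequality gives $\|E(we')\|_F^2\le v\operatorname{tr}M$. With $\operatorname{tr}M\le n^{1/2}\|M\|_F$, it follows that $\|W\|_F=O(n^{1/2}+\|M\|_F)$. By independence,

$$
E_0\Big\{\sum_i\prod_{l\le k}u_i(\mu+w_l)\Big\}^2=\sum_{i,j}W_{ij}^k\le B^{2k-4}\|W\|_F^2,\qquad E_0\Big(\sum_i\prod_{l\le k}w_{li}\Big)^2=nv^k.
$$

Thus $E_0|g_k|=O\{B^K(n^{1/2}+\|M\|_F)/n\}$.

*Step 5: conclusion.* Steps 1 and 4, together with (A4), give

$$
|\hat\theta-\theta^*|_\infty=O_P\{B^K(n^{1/2}+\|M\|_F)/n\}.
$$

The Lipschitz bound for $R_2$ in Step 2 now yields

$$
|\hat\theta_2-\sigma^{*2}|\le|R_2(\theta^*)|+O_P\Big\{B^{K+1}\Big(\frac{\operatorname{tr}M}{n}\Big)^{1/2}\,\frac{n^{1/2}+\|M\|_F}{n}\Big\}.
$$

Since $B^{K+1}(\operatorname{tr}M/n)^{1/2}\to0$, the bounds (A6) and (A7) prove (9). The last assertion follows from (9) and $\operatorname{tr}M\le n^{1/2}\|M\|_F$. ∎

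**Proof of Theorem 4.** (i) Take $\sigma=\sigma_0$ and draw $\mu$ from $N\{\mu_0,f(2n)^{-1}I_n\}$. Then $y$ has the same law as under $\mu=\mu_0$ and $\sigma^2=\sigma_0^2+f/(2n)$. Every estimate is at distance at least $f/(4n)$ from one of these two variances. The prior gives mass at most $e^{-n/8}$ to $\{|\mu-\mu_0|^2>f\}$. The two worst-case error probabilities therefore sum to at least $1-e^{-n/8}$.

(ii) Put $\xi=T(x)-|x-\mu|^2$. Since $E(z|\varepsilon+az|^2\mid y)=2a\varepsilon$,

$$
F_T(y)-\mu=-E(z\xi\mid y)/(2a).
$$

Bessel's inequality gives $|E(z\xi\mid y)|^2\le E(\xi^2\mid y)$, which proves (10).

Under the additional assumptions, Gaussian integration by parts gives $F_T(y)=y-E\{\nabla T(y+az)\mid y\}/2$. This map is $(1+L)$-Lipschitz. Let $g(\mu)=E\,T(x)-n(\sigma^2+a^2)$, viewed as a function of the mean. It is nonnegative and has a $2L$-Lipschitz gradient. As in Glaeser (1963),

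$$
0\le g\{\mu-\nabla g(\mu)/(2L)\}\le g(\mu)-|\nabla g(\mu)|^2/(4L).
$$

The bias of $F_T$ is $-\nabla g(\mu)/2$. Its squared norm is therefore at most $Lg(\mu)=L\,E(\xi)\le L\Delta$. The argument for (12) bounds the Frobenius norm of $\operatorname{cov}\{F_T(y)\}$ by $(1+L)\sigma(\operatorname{tr}M_T)^{1/2}$. Now (10) gives (11). ∎

**Proof of Theorem 5.** Fix $j$ and $t\le\sigma^2$, and drop the index $j$. The two copies have nonnegative correlation, so Mehler's formula gives $E\,H(t)\ge|b|^2/n$. As a function of $y$, $H(t)$ is locally Lipschitz, and almost everywhere

$$
|\nabla_yH(t)|\le2(1+L)E\{|u(y+\tau z)|\mid y\}/n.
$$

Let $r=3\log(nJ)\le3n$, and let $C$ denote absolute constants. Since $u$ is $(1+L)$-Lipschitz and $E\,u(y+\tau z)=-b$, the $L_r$ norm of $|u(y+\tau z)|$ is at most $|b|+C(1+L)\tau n^{1/2}$.

The Maurey–Pisier inequality states that $\|g-Eg\|_r\le C\sigma r^{1/2}\|\,|\nabla g|\,\|_r$ for locally Lipschitz functions $g$ of $y$. Combined with Markov's inequality, it shows that, with probability at least $1-e^{-r}$,

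$$
nH(t)\ge|b|^2-C(1+L)\sigma r^{1/2}\{|b|+(1+L)\tau n^{1/2}\}\ge-C(1+L)^2\tau^2(nr)^{1/2}.
$$

The last step minimizes over $|b|$, with a new constant. A union bound over at most $J(n+1)$ pairs $(j,t)$ proves the first claim.

For the second claim, $q\le1/5$ with probability tending to one. Proposition 1 then gives $H(t)\le H(\sigma^2)-(t-\sigma^2)/2$ for $t\ge\sigma^2$. Hence

$$
\bar\sigma^2-\sigma^2\le2|H(\sigma^2)|+2\delta+\tau^2/(2n).
$$

By (A2) and (12), $H(\sigma^2)=O_P(\delta+|b|^2/n)$. ∎

**Proof of Theorem 6.** Write the input as $x=X\beta^*+w$, where $w=\varepsilon+\tau z$ is sub-Gaussian with variance parameter $2\tau^2$. Let $Q$ be the projection onto the span of the columns in $S$, and put $w^\perp=w-Qw$. Let $\beta^o$ be the least squares estimator supported on $S$.

By (13), $\kappa\le1$, $s\le n$, and the eigenvalues of $X_S'X_S/n$ are at least $\kappa^2$. Sub-Gaussian tail bounds show that the event

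$$
|X'w^\perp/n|_\infty\le\lambda/2,\qquad|\beta^o-\beta^*|_\infty\le\lambda/(2\kappa),\qquad|w^\perp|_\infty\le\tau\log n\tag{A8}
$$

fails with probability at most $4p^{-3}+2ne^{-(\log n)^2/4}=O(n^{-3})$.

Work on (A8). At stage $j$, put $h=\hat\beta^{(j)}-\beta^o$ and $U=S\cup A_j$. Let $D$ be the symmetric difference of $S$ and $A_j$, and let $k_j=|D|$. Since $x-X\beta^o=w^\perp$ and $X_S'w^\perp=0$, the optimality conditions give

$$
|Xh|^2/n\le(\lambda/2)|h_{S^c}|_1+\lambda|h_{S\setminus A_j}|_1-\lambda|h_{U^c}|_1.
$$

Therefore $|Xh|^2/n+(\lambda/2)|h_{U^c}|_1\le\lambda|h_D|_1$. If $|U|\le2s$, condition (13) applies and yields

$$
|Xh|^2/n\le\lambda^2k_j/\kappa^2,\qquad|h|^2\le\lambda^2k_j/\kappa^4.\tag{A9}
$$

At most $k_j/4$ coordinates then have $|h_l|>\gamma\lambda$. These include every index in $A_{j+1}\setminus S$. They also include every $l\in S\setminus A_{j+1}$ with $|\beta_l^*|>3\gamma\lambda$, because such an index has $|\beta_l^o|>2\gamma\lambda$. Thus

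$$
k_{j+1}\le s_w(\tau)+k_j/4,\qquad|A_{j+1}\setminus S|\le k_j/4.
$$

Starting from $k_0=s$, induction gives $k_j\le4s/3$ and $|U|\le2s$ at every stage. It also gives $k_m\le4s_w(\tau)/3+4^{-m}s$. Since $k_m$ is an integer and $4^{-m}s\le1/2$ for large $n$, we obtain $k_m\le2s_w(\tau)$.

Write $e=Qw+g$, so that $g=w^\perp-u(x)$. Clipping is nonexpansive and leaves $w^\perp$ unchanged on (A8). On that event, (A9) at $j=m$ gives

$$
|g|^2\le|Xh|^2\le2n\lambda^2s_w(\tau)/\kappa^2.
$$

In general, $|g|\le|w|+n^{1/2}\tau\log n$. By the Cauchy–Schwarz inequality, the complement of (A8) contributes $o(\tau^2)$ to $E|g|^2$. Hence $E|g|^2=O\{\tau^2s_w(\tau)\log p\}+o(\tau^2)$.

Finally, $M_\tau\le4\tau^2Q+2E(gg')$ in the nonnegative definite order. It follows that

$$
\|M_\tau\|_F\le4\tau^2s^{1/2}+2E|g|^2,\qquad\operatorname{tr}M_\tau\le4\tau^2s+2E|g|^2,
$$

which proves (14). Theorem 2 gives the remaining assertions. ∎
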